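# Pooling Outlying Sequences: On the Limits of Divergence-Based Detection over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Liu and Fan detect outlying sequences by estimating the message identification (M-I) divergence between each sequence and a typical one, and then clustering the estimates. We determine how far this can be improved. Suppose that $s<T/2$ of $T$ sequences on $k$ symbols share an unknown distribution at total variation distance at least $\epsilon\le 1/24$ from an unknown typical distribution. Put $L=\log(T/\delta)$, where $\delta\le1/8$. Up to absolute constants, the sequence length needed to recover the outliers with error probability $\delta$ is

$$\frac{L}{\epsilon^2}+\frac1{\epsilon^2}\sqrt{\frac{kL}{s}}+\Big(\frac{k^2L}{sT\epsilon^4}\Big)^{1/3}.$$

We also find the effect of any amount of training data. One rule, which takes exponential time, attains the bound without knowing $s$ or $\epsilon$. It does so for any number of outlier distributions, provided that each is $\epsilon$-far from the typical one and is shared by at least $s$ sequences. In contrast, ranking sequences by separately computed scores requires length $\Omega(\sqrt{kL}/\epsilon^2)$ for every $s$, whichever divergence is used. When a fixed fraction of the sequences share a single outlier distribution, we attain the displayed length in polynomial time.

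**Index Terms.** Outlier detection, message identification divergence, large alphabets, sample complexity, distribution testing.

## I. Introduction

Large data sets often consist of many short records over a large alphabet, such as documents or event logs. A basic task is to find the records that were generated by an unusual distribution. She, Liu and Fan [1, Sec. IV] compute one number for each sequence, an estimate of its M-I divergence from a typical sequence, and divide these numbers into two clusters. They seek better detection through a divergence that amplifies small distances and through a more accurate estimator of it.

In their model the outliers share a distribution, so each outlier carries information about the others. A score computed separately for each sequence cannot use this information. This paper measures its value. We find the optimal sequence length over all detection rules, and we show that no choice of divergence or estimator recovers the loss. The gap can be exponential: in one regime, length $O(\log k)$ suffices while the method of [1] needs $\Omega(k^{2/3})$.

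### A. Existing Results

a) *Fixed alphabets.* Universal outlier testing was developed by Li, Nitinawarat and Veeravalli [2]. Faster tests use clustering [3], or means and medians of types [4]. These works study error exponents for a fixed alphabet and do not determine the dependence on its size.

b) *A bounded number of sequences.* Optimal sample sizes are known for testing identity to a given distribution [5], [6], for testing equality of two distributions [7]–[9], and for classifying one sequence from two labeled ones [10]. For $T=3$ and $s=1$, our formula reduces to the rates of [6] and [9]. In these problems the grouping of the samples is given, whereas here it must be found.

c) *Clustering.* Kumar, Pote and Scarlett [11] recover a partition of discrete sources into two groups, with bounds that are tight up to a logarithmic factor. They count the total number of samples, which the algorithm may distribute among the sources. Here all sequences have the same fixed length. Gaussian counterparts of our first two terms appear in [12] and [13].

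To our knowledge, the optimal length for outlying sequence detection over large alphabets has not been determined before, even with one outlier distribution.

### B. The Model and the Detection Index

We observe $T\ge3$ independent sequences on $k\ge2$ symbols. Sequence $j$ consists of $n$ i.i.d. samples from $P_j$. More than half of the $P_j$ equal a typical distribution $P$, and the outlier set is $S=\{j:P_j\ne P\}$. We also observe an independent training sequence of $m\ge0$ samples from $P$. The value $m=\infty$ means that $P$ is known. Algorithm 2 of [1] has $m=n$.

For $j\in S$, let $s_j=|\{l:P_l=P_j\}|$ and $\epsilon_j=\mathrm{TV}(P_j,P)=\frac12\|P_j-P\|_1$. For $1\le s<T/2$ we consider two classes.

- In $\mathcal M(s,\epsilon)$ there are exactly $s$ outliers, and they share a distribution $Q$ with $\mathrm{TV}(P,Q)\ge\epsilon$.
- In the larger class $\mathcal M^+(s,\epsilon)$, every outlier has $s_j\ge s$ and $\epsilon_j\ge\epsilon$. The numbers of outliers and of outlier distributions are unknown and may be zero.

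A rule *succeeds* on a class if it outputs exactly $S$ with probability at least $1-\delta$ for every member of the class. Throughout, $0<\delta\le1/8$ and $L=\log(T/\delta)$.

**Definition 1.** The detection index is

$$\Lambda(s,\epsilon)=\min\Big\{n\epsilon^2,\ \frac{sn^2\epsilon^4}{k},\ \frac{sn^2(Tn+m)\epsilon^4}{k^2}\Big\}.\tag{1}$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute except in Section IV and Appendix C.

We use three Chernoff bounds. For $N\sim\mathrm{Poi}(\mu)$,

$$\Pr(N\le\mu/2)\le e^{-\mu/8},\qquad \Pr(N\ge2\mu)\le e^{-\mu/3},\qquad \Pr(|\sqrt N-\sqrt\mu|>t)\le2e^{-t^2}.\tag{2}$$

The second also holds for a sum of independent $[0,1]$-valued variables whose mean is at most $\mu$. The third follows from $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

### C. Organization

Section II gives lower bounds for arbitrary rules and for ranking rules. Section III constructs a rule that matches the general bound. Section IV gives a polynomial-time rule for a fixed fraction of outliers, and Section V concludes. The longer proofs are in the appendices.

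## II. The Limits of Outlier Detection

In this section $0<\epsilon\le1/24$.

### A. Locating One Outlier

We begin with an easier problem, in which all outliers but one are revealed.

**Proposition 1.** Let $R\ge2$ and $1\le s\le R$, and consider $R+s-1$ sequences. The last $s-1$ are drawn from $Q$. Exactly one of the first $R$ is drawn from $Q$, and the others from $P$. Suppose that a rule names this one sequence with error probability at most $\delta$ whenever $\mathrm{TV}(P,Q)\ge\epsilon$. Then

$$\Lambda(s,\epsilon)\ge c\log(R/\delta),$$

where (1) is evaluated at $T=R+s-1$. If $m=\infty$, it is enough that the rule works when $P$ is uniform on $2\lfloor k/2\rfloor$ fixed symbols.

The proof is in Appendix A.

### B. Arbitrary Rules

**Theorem 1.** If some rule succeeds on $\mathcal M(s,\epsilon)$, then $\Lambda(s,\epsilon)\ge cL$.

*Proof:* The rule solves the problem of Proposition 1 with $R=T-s+1$. Here $R\ge s$ and $R\ge T/2$, so $\log(R/\delta)\ge L/2$. ∎

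### C. Ranking Rules

**Definition 2.** A *ranking rule* gives sequence $X^{(j)}$ the score $\psi(X^{(j)},Y)$. Here $Y$ is the training sequence, or $P$ itself if $m=\infty$, and $\psi$ is any real function. The rule outputs the sequences whose scores exceed a threshold, which may depend on all the data.

Two-means clustering on the real line splits the points at a threshold. Hence Algorithm 2 of [1], with the upper cluster declared outlying, is a ranking rule. This remains true for any value of its amplification parameter, any other divergence and any estimator.

**Theorem 2.** If a ranking rule succeeds on $\mathcal M(s,\epsilon)$ for some $1\le s<T/2$, then

$$n\ge c\,\frac{L+\sqrt{kL}}{\epsilon^2},\tag{3}$$

even when $P$ is known. If $m\le n$, then also

$$n\ge c\,\big(k^2\log(1/\delta)/\epsilon^4\big)^{1/3}.\tag{4}$$

*Proof:* When the output is correct, any fixed outlier has a higher score than all $T-s$ typical sequences. None of these scores depends on the other outliers. Choosing the highest score therefore solves the problem of Proposition 1 with no revealed outliers, for every $2\le R\le T-s+1$.

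The choice $R=T-s+1$ gives $\min\{n\epsilon^2,n^2\epsilon^4/k\}\ge cL$, which is (3). For $m\le n$, the choice $R=2$ gives $3n^3\epsilon^4/k^2\ge c\log(2/\delta)$, which implies (4). ∎

**Remark 1.** For known $P$, the bound (3) is tight. By [6], identity to $P$ can be tested at distance $\epsilon$, with error probability $\delta/T$, from $O((L+\sqrt{kL})/\epsilon^2)$ samples. The verdict of that test can serve as the score. Thus additional outliers give a ranking rule no benefit in order of magnitude.

## III. Detection by Pooling

### A. The Detection Rule

If we knew which sequences share a distribution, we could pool them and learn a set of symbols on which that distribution differs from $P$. Since the groups are unknown, we learn one set for every possible pair of groups. There are too many such sets to test on a single sequence. We therefore reweight them so that the total weight is polynomial in $T$, while the useful sets for each group receive weight at least $1/2$.

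The splitting of symbols in Step 2 is due to Diakonikolas and Kane [8]. Sets of the form used in Step 4 were analyzed by Gerber, Han and Polyanskiy [10]. Step 5 adapts the promotion step of Littlestone's Winnow algorithm [14].

**Algorithm 1: Outlier detection by pooling**

*Require:* the data, $k$ and $\delta$.

1. If $m=\infty$, draw $k$ training samples from $P$ and put $m=k$. This does not change (1).
2. Pool the training sequence with the first $\lceil n/2\rceil$ samples of every sequence. Let $M$ be the size of the pool, $U_i$ the count of symbol $i$ in it, and $M'=\min\{k,M\}$. Split symbol $i$ into $b_i=1+\lfloor U_iM'/M\rfloor$ copies. Send each remaining sample independently to a uniformly random copy of its symbol.
3. Put $\nu=n/24$. From the rest of each sequence take four disjoint blocks with independent $\mathrm{Poi}(\nu)$ lengths. If some sequence is too short, output $\emptyset$.
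4. A *candidate* is an ordered pair $h=(G,G')$ of disjoint nonempty sets of sequences with $|G|=|G'|$. Let $E_h$ be the set of symbols that occur more often in the first blocks of $G$ than in those of $G'$. Let $Z_j^b(h)$ be the square root of the number of samples from block $b$ of sequence $j$ that lie in $E_h$.
5. Put $t=\sqrt{12L}$. For each shift $a=0,\dots,T-1$, start with weights $w_a(h)=T^{2-2|G|}$. For $j=1,\dots,T$ in turn, form
$$F=\{h:|Z_j^2(h)-Z_{j+a}^3(h)|\ge7t\},$$
with indices taken modulo $T$. If $w_a(F)<1$, multiply the weight of every member of $F$ by $T^4$.
6. Let $W=\sum_aw_a$, using the final weights. Call $j$ and $l$ *separated* if
$$W\{h:|Z_j^4(h)-Z_l^4(h)|>2t\}\ge1/4.$$
Output the sequences that are separated from more than $T/2$ sequences.

### B. Performance Analysis

The split alphabet has at most $2k$ symbols, and splitting preserves total variation distances. We keep the same names for the split distributions.

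For the analysis, extend each sequence to an infinite one, so that the blocks always exist. Given the pool, all block counts are then independent Poisson variables. The actual rule agrees with this idealized one unless it stops in Step 3.

**Lemma 1.** Let $G$ be a fixed set of $s$ outliers with common distribution $Q$, and let $G'$ be a fixed set of $s$ typical sequences. Suppose that $\Lambda=\Lambda(s,\mathrm{TV}(P,Q))\ge L$. With probability at least $1-e^{-2L}-3e^{-c\Lambda}$, one of the candidates $h=(G,G')$ and $h=(G',G)$ satisfies

$$\big|\sqrt{\nu Q(E_h)}-\sqrt{\nu P(E_h)}\big|\ge c\sqrt\Lambda.\tag{5}$$

The proof is in Appendix B. We call the left side of (5) the *gap* of $h$ for $Q$.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $P_1,\dots,P_T$ be arbitrary distributions, more than half of which equal $P$. With probability at least $1-\delta$, the output of Algorithm 1 contains no typical sequence and contains every outlier $j$ with $\Lambda(s_j,\epsilon_j)\ge C_0L$.

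*Proof:* Group the outliers by distribution, and call a group *strong* if its index is at least $C_0L$.

If there is no strong group, stopping in Step 3 does no harm. Otherwise $n\ge C_0L$, and by (2) the rule stops with probability at most $Te^{-n/18}\le\delta/4$. By Lemma 1, for large $C_0$, every strong group has a candidate $h^*$ with gap at least $9t$, except with probability $\delta/4$. The two sets that form $h^*$ have the size of the group. Condition on the pool and the first blocks, which determine all sets $E_h$ and these candidates.

*Total weight.* For each shift, the initial total weight is at most

$$\sum_{g\ge1}\binom Tg^2T^{2-2g}\le2T^2.$$

Each update adds less than $T^4$. Hence $w_a$ always has total weight at most $2T^5$, and $W$ has total weight at most $2T^6$.

*Accuracy.* Call $h$ *accurate* on block $b$ of sequence $j$ if $|Z_j^b(h)-\sqrt{\nu P_j(E_h)}|\le t$. For $b\ge2$ and fixed $h$, this fails with probability at most $\eta=2e^{-12L}$. Consider three events.

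(i) Before each step $(a,j)$, the candidates that are inaccurate on one of the two blocks read in that step have $w_a$-weight less than $1/2$.

(ii) For each $j$, the candidates that are inaccurate on block 4 of sequence $j$ have $W$-weight less than $1/8$.

(iii) Each $h^*$ is accurate on blocks 2 and 3 of every sequence.

Within one shift no block is read twice. The weights before a step are therefore independent of the blocks read in that step. Likewise, $W$ is independent of the fourth blocks. Markov's inequality and a union bound show that (i)–(iii) all hold except with probability

$$8\eta T^7+16\eta T^7+2\eta T^2\le\delta/2.$$

Assume that they hold.

*Typical sequences.* By (ii), two sequences with the same distribution are not separated. A typical sequence is thus separated from fewer than $T/2$ sequences and is not output.

*Strong groups.* Let $G$ be a strong group of size $s$. Averaged over the shifts $a$, the number of $j\in G$ for which $j+a$ is typical exceeds $s/2$. Fix a shift for which this number $z$ is at least $(s+1)/2$. By (iii), $h^*\in F$ at each of these $z$ steps.

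At one of these steps we must have $w_a(F)\ge1$ before the update. Otherwise $h^*$ would be promoted at each of the first $z-1$ of them, and its weight before the last would be at least

$$T^{2-2s}\,T^{4(z-1)}\ge1.$$

At a step with $w_a(F)\ge1$, event (i) shows that the members of $F$ that are accurate on both blocks have weight greater than $1/2$. Each of them has gap at least $5t$. Weights never decrease, so the candidates with gap at least $5t$ have $W$-weight greater than $1/2$.

The gap depends only on the distribution of the group, so the same candidates serve all its members. For any $j\in G$ and any typical $l$, event (ii) leaves candidates of weight greater than $1/4$ with $|Z_j^4(h)-Z_l^4(h)|\ge3t$. Thus $j$ is separated from every typical sequence and is output. ∎

### C. The Optimal Sequence Length

**Corollary 1.** Let $0<\epsilon\le1/24$ and $1\le s<T/2$. On each of the classes $\mathcal M(s,\epsilon)$ and $\mathcal M^+(s,\epsilon)$, the least $n$ at which some rule succeeds is, up to absolute constants,

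$$\frac L{\epsilon^2}+\frac1{\epsilon^2}\sqrt{\frac{kL}s}+\min\Big\{\Big(\frac{k^2L}{sT\epsilon^4}\Big)^{1/3},\ \frac k{\epsilon^2}\sqrt{\frac L{sm}}\Big\}.\tag{6}$$

The second entry of the minimum is read as $\infty$ for $m=0$ and as $0$ for $m=\infty$.

*Proof:* We have $\mathcal M\subseteq\mathcal M^+$, and $\Lambda$ is nondecreasing in $s$ and $\epsilon$. By Theorems 1 and 3, $\Lambda(s,\epsilon)\ge cL$ is necessary and $\Lambda(s,\epsilon)\ge C_0L$ is sufficient on both classes. Solving for $n$ in each term of (1) gives (6). ∎

**Remark 2.** The lower bound reveals all outliers but one and uses a single outlier distribution. The upper bound has neither advantage. Unknown group membership, an unknown number of outliers and multiple outlier distributions therefore cost only a constant factor together.

## IV. Application to a Fixed Fraction of Outliers

Algorithm 1 takes time exponential in $T$. In the experiment of [1], one tenth of the sequences share a single outlier distribution. For any fixed fraction, a spectral method is enough. We follow the plan of a spectral start and a refinement, which is familiar from Gaussian mixtures [12].

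Given one block from each sequence, define a $T\times T$ matrix as follows. Let $N_i$ be the total count of symbol $i$, and put $c_i=\lfloor N_i/2\rfloor$. List the occurrences of $i$ in random order. Represent an occurrence in sequence $j$ by the vector $\mathbf e_j-\mathbf 1/T\in\mathbb R^T$. Let $y_i$ be the sum of the first $c_i$ vectors and $y_i'$ the sum of the next $c_i$. Set

$$A=\sum_{i:\,c_i\ge1}\frac{y_i\,y_i'^{\top}}{c_i},\qquad J=\min\{k,Tn\},\qquad \omega=L+\sqrt{LJ/T}.\tag{7}$$

**Algorithm 2: Spectral detection**

*Require:* the $T$ sequences, $k$, $\delta$ and a constant $C_1$.

1. From each sequence take two disjoint blocks with independent $\mathrm{Poi}(n/4)$ lengths. If some sequence is too short, output $\emptyset$.
2. Form $A$ from the first blocks and $\tilde A$ from the second blocks by (7).
3. If the operator norm $\|A\|$ is at most $C_1\omega$, output $\emptyset$.
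4. Let $x\in\{\pm1\}^T$ be the sign vector of a top right singular vector of $A$. Divide the sequences according to the signs of $\tilde Ax$, and output the smaller part.

**Theorem 4.** For every $0<\alpha<1/2$ there are constants $C_1$ and $C_2$, depending only on $\alpha$, such that Algorithm 2 outputs $S$ with probability at least $1-\delta$ in both of the following cases.

- There are no outliers.
- There are $s\in[\alpha T,T/2)$ outliers with a common distribution at distance at least $\epsilon$ from $P$, and $\Lambda(s,\epsilon)\ge C_2L$, where (1) is evaluated at $m=0$.

The proof is in Appendix C. The running time is polynomial in $T$, $n$ and $\log k$. A training sequence with $m\le Tn$ changes $\Lambda$ by a factor of at most two. By Theorem 1, the length used is therefore optimal for all such $m$ and all $\epsilon\le1/24$, up to a factor depending on $\alpha$.

**Remark 3.** Take $T=k$, $s=\lceil T/10\rceil$ and $m=n$, with $\epsilon\le1/24$ and $\delta$ fixed. Algorithm 2 succeeds with $n=O(\log k)$. By (4), every ranking rule needs $n=\Omega(k^{2/3})$. This comparison concerns growing alphabets, and we make no claim about the constants at the alphabet size $k=12$ used in [1].

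## V. Conclusion

We determined the sequence length needed for outlying sequence detection, up to absolute constants, for $\epsilon\le1/24$ and $\delta\le1/8$. A distribution shared by $s$ outliers can be detected at the length that would be needed if the other $s-1$ were revealed. Ranking by a divergence gains nothing in order of magnitude from this repetition, however much the divergence amplifies distances.

We do not know whether (6) can be attained in polynomial time when $s$ is much smaller than $T$. The Gaussian results in [13] suggest that there may be a computational gap.

## Appendix A. Proof of Proposition 1

Put $\ell=\log(R/\delta)$ and $K=\lfloor k/2\rfloor$. Arrange $2K$ of the symbols in pairs.

*A testing inequality.* Let $\mathbb P_j$ be a law of the data under which $j$ is the correct answer. Suppose that a rule errs with probability at most $2\delta$ under each $\mathbb P_j$. Some answer $j\ne1$ then has $\mathbb P_1$-probability at most $2\delta/(R-1)$, while its $\mathbb P_j$-probability is at least $3/4$. By data processing for the Kullback–Leibler divergence,

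$$\max_{j\neq 1}D(\mathbb P_j\|\mathbb P_1)\ge\frac34\log\frac{R-1}{2\delta}-\log2\ge\frac\ell8.\tag{8}$$

The last step uses $(R-1)/(2\delta)\ge\max\{4,\sqrt{R/\delta}\}$.

*The first term of (1).* Let $P$ be uniform on the $2K$ symbols, and let $Q$ have masses $(1\pm2\epsilon)/(2K)$ in each pair. Then

$$D(\mathbb P_j\|\mathbb P_1)=n\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le5n\epsilon^2.$$

Thus $n\epsilon^2\ge\ell/40$, and in particular $n\ge14\ell$. If $sn\epsilon^2\ge k$, then $\Lambda=n\epsilon^2$ and the proof is complete. Assume from now on that $sn\epsilon^2<k$.

*The prior.* We combine the sign perturbation of [5] with the heavy and light symbols used in [7] and [8]. Put

$$M=2(Tn+m+n),\qquad\lambda=M/K,\qquad\gamma=12\epsilon\le1/2.$$

If $\lambda>1/4$, all pairs are *light*. This includes $m=\infty$, where $P$ is then fixed and no training data are generated. If $\lambda\le1/4$, each pair is independently *heavy* with probability $\lambda$ and light otherwise.

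Define two measures $P^\circ$ and $Q^\circ$ as follows. In a heavy pair, both give mass $1/(2M)$ to each symbol. In a light pair, $P^\circ$ gives mass $1/(2K)$ to each symbol, and $Q^\circ$ gives masses $(1\pm\gamma)/(2K)$ in an independent random order. The two measures have the same total mass $Z\ge1$. Let $P=P^\circ/Z$ and $Q=Q^\circ/Z$.

If $\lambda\le1/4$, there are at most $2M\le K/2$ heavy pairs, except with probability $e^{-M/3}\le\delta/2$. On that event, and always if $\lambda>1/4$, we have $Z\le3$ and $\mathrm{TV}(P,Q)\ge\gamma/12=\epsilon$.

Give each sequence a $\mathrm{Poi}(2nZ)$ length, and give the training sequence a $\mathrm{Poi}(2(m+n)Z)$ length. By (2), they are all long enough to run the given rule, except with probability $2Re^{-n/4}\le\delta/2$. Hence (8) applies to the resulting mixture laws. Under these laws, the counts in different pairs are independent.

*The divergence in one pair.* Condition on the number of samples that each sequence has in the pair. The law of these numbers does not depend on $j$. Let $N$ be their sum, and let $w$ be the posterior probability that the pair is light. If $\lambda\le1/4$, then $w\le\lambda^N/(\lambda e^{-1})$. In either case,

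$$w\le\bar w:=\min\{1,4\lambda\}\qquad\text{whenever }N\ge2.$$

Record which symbol of the pair each sample $x$ equals by a sign $\xi_x$. Let $O_j$ be the set of samples in the pair that come from $Q$ under hypothesis $j$. Relative to uniform signs, their conditional density is

$$g_j=1-w+\frac w2\Big[\prod_{x\in O_j}(1+\gamma\xi_x)+\prod_{x\in O_j}(1-\gamma\xi_x)\Big]
=1-w+w\sum_{\substack{I\subseteq O_j\\ |I|\text{ even}}}\gamma^{|I|}\prod_{x\in I}\xi_x.$$

Put $a=|O_j\cup O_1|$ and $b=|O_j\triangle O_1|$. The inequality of arithmetic and geometric means gives $g_1\ge(1-\gamma^2)^{a/2}$.

Every set $I$ that contributes to $g_j-g_1$ contains an element of $O_j\triangle O_1$ and at least one further element. By orthogonality, the mean of $(g_j-g_1)^2$ under uniform signs is at most $w^2\gamma^4b(a-1)(1+\gamma^2)^a$. Since the Kullback–Leibler divergence is at most the $\chi^2$ divergence, the conditional divergence is at most

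$$w^2\gamma^4\,b(a-1)\rho^a,\qquad\text{where }\rho=\frac{1+\gamma^2}{\sqrt{1-\gamma^2}}\le1+2\gamma^2.$$

This bound vanishes unless $N\ge2$, so one factor $w$ can be replaced by $\bar w$. The other factor turns the expectation into at most the expectation under a light pair. For a light pair, $a\sim\mathrm{Poi}(\mu)$ with $\mu=2n(s+1)/K$, and $\mathbb E[b\mid a]=2a/(s+1)$. Therefore

$$\mathbb E\big[b(a-1)\rho^a\big]=\frac{2}{s+1}\,\mu^2\rho^2e^{\mu(\rho-1)}\le\frac{Csn^2}{K^2},$$

because $\mu(\rho-1)\le Csn\epsilon^2/k\le C$. Summing over the $K$ pairs gives

$$D(\mathbb P_j\|\mathbb P_1)\le C\,\frac{sn^2\epsilon^4}{k}\min\Big\{1,\frac{Tn+m}{k}\Big\}.$$

With (8), this bounds the other two terms of (1) from below by $c\ell$. ∎

## Appendix B. Proof of Lemma 1

Put $\epsilon=\mathrm{TV}(P,Q)$ and $r=s\nu$. Note that $r\le M$ and $\Lambda\le M$.

**Lemma 2.** Except with probability $e^{-M/12}+e^{-2L}$, the masses $p_i$ of $P$ on the split alphabet satisfy

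$$\tau_0:=\sum_ip_i\min\{1,rp_i\}\le\frac{72r}{M'}+\frac{128L}{r}.$$

*Proof:* In this proof, let $p_i$ denote the masses before splitting. Then $\tau_0=\sum_ip_i\min\{1,rp_i/b_i\}$.

At least $M/2$ pooled samples come from $P$. Except with probability $e^{-M/12}$, they contain a sample of independent $\mathrm{Poi}(M/4)$ size. On that event $U_i\ge U_i'$, where the $U_i'\sim\mathrm{Poi}(Mp_i/4)$ are independent.

Call $i$ *bad* if $U_i'<Mp_i/8$. This has probability at most $e^{-Mp_i/32}$. Every other symbol has $b_i\ge M'p_i/8$, so the other symbols contribute at most $8r/M'$ to $\tau_0$.

The bad symbols contribute at most $V=\sum_{i\text{ bad}}p_i\min\{1,rp_i\}$. Using $e^x-1\le xe^x$ and $r\le M$, we obtain

$$\mathbb Ee^{rV/64}\le\prod_i\Big(1+\frac{r^2p_i^2}{64}e^{-Mp_i/64}\Big)\le\prod_i\Big(1+\frac{r^2p_i}M\Big)\le e^{r^2/M}.$$

Thus $V\le64r/M+128L/r$, except with probability $e^{-2L}$. ∎

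Now condition on the pool and work on the split alphabet. The total counts in the first blocks of $G'$ and $G$ are independent variables $X_i\sim\mathrm{Poi}(rp_i)$ and $Y_i\sim\mathrm{Poi}(rq_i)$. The two candidates give the sets $E_+=\{i:Y_i>X_i\}$ and $E_-=\{i:Y_i<X_i\}$. Put $d_i=|q_i-p_i|$ and $\lambda_i=r(p_i+q_i)$, and define

$$\sigma=\sum_id_i\min\Big\{1,\frac{rd_i}{\sqrt{1+\lambda_i}}\Big\},\qquad\tau=\sum_i(p_i+q_i)\min\{1,\lambda_i\}.$$

Then $\sigma\le\tau\le2$. The next lemma follows the approach of [10] and keeps track of $\tau$.

**Lemma 3.** Except with probability $2e^{-cr\sigma^2/\tau}$, one of the sets $E=E_\pm$ satisfies $(\sqrt{Q(E)}-\sqrt{P(E)})^2\ge c\sigma^2/\tau$.

*Proof:* Let $\zeta_i=\mathrm{sign}(Y_i-X_i)\,\mathrm{sign}(q_i-p_i)$, so that

$$\sum_id_i\zeta_i=(Q-P)(E_+)-(Q-P)(E_-).$$

By symmetry, consider a symbol with $q_i>p_i$. In distribution, $Y_i-X_i=H+Z$. Here $H$ is a difference of two independent $\mathrm{Poi}(rp_i)$ variables, and $Z\sim\mathrm{Poi}(rd_i)$ is independent of $H$. Since $H$ is symmetric,

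$$\mathbb E\zeta_i=\Pr(-Z\le H<Z)\ge\Pr(|H|<Z).$$

The law of $H$ is a convolution of log-concave laws, so it is unimodal. Its variance is at most $\lambda_i$. With $z_0=\lceil2\sqrt{1+\lambda_i}\rceil$, Chebyshev's inequality gives $\Pr(|H|<z_0)\ge3/4$. Unimodality then gives $\Pr(|H|<z)\ge\frac38\min\{1,z/z_0\}$ for all integers $z\ge0$. Moreover,

$$\mathbb E\min\{1,Z/z_0\}\ge1-\mathbb Ee^{-Z/z_0}\ge1-e^{-rd_i/(2z_0)}.$$

It follows that $\mathbb E\sum_id_i\zeta_i\ge c\sigma$.

The variable $d_i(1-\zeta_i)$ lies in $[0,2d_i]$, and $d_i\le\lambda_i/r$. By the Chernoff bound, it is nonzero with probability at most

$$e^{-r(\sqrt{q_i}-\sqrt{p_i})^2}\le e^{-r^2d_i^2/(2\lambda_i)}.$$

Its tail at $x>0$ is therefore at most $e^{-r^2x^2/(8\lambda_i)}$. After centering, it is sub-Gaussian with variance proxy $C\min\{\lambda_i^2,\lambda_i\}/r^2$ [15, Secs. 2.5–2.6]. These proxies sum to at most $C\tau/r$. Hence one of the two sets has $|(Q-P)(E)|\ge c\sigma$, except with probability $e^{-cr\sigma^2/\tau}$.

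It remains to bound the mass of the sets. The symbols with $\lambda_i>1$ have $(P+Q)$-mass at most $\tau$. The other symbols in $E_+\cup E_-$ have mass at most

$$\frac1r\sum_{i:\,\lambda_i\le1}\lambda_i\,\mathbf 1\{X_i+Y_i>0\}.$$

The sum has independent $[0,1]$-valued terms and mean at most $r\tau$. By (2), $(P+Q)(E_+\cup E_-)\le3\tau$, except with probability $e^{-r\tau/3}\le e^{-r\sigma^2/(3\tau)}$. The inequality $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(2x+2y)$ completes the proof. ∎

Since $r\ge\nu=n/24$, Lemma 1 follows once we show that $n\sigma^2/\tau\ge c\Lambda$ on the event of Lemma 2.

We have $\sum_id_i=2\epsilon$. Either the symbols with $rd_i\ge\sqrt{1+\lambda_i}$ or the remaining symbols account for at least half of this sum. In the second case, apply the Cauchy–Schwarz inequality and the bound $\sum_i\sqrt{1+\lambda_i}\le2\sqrt{k(k+r)}$. The two cases give

$$\sigma\ge\min\Big\{\epsilon,\ \frac{r\epsilon^2}{2\sqrt{k(k+r)}}\Big\}.\tag{9}$$

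If $r\ge k$, then (9) and $\tau\le2$ give $n\sigma^2/\tau\ge c\min\{n\epsilon^2,nr\epsilon^4/k\}\ge c\Lambda$.

If $r<k$, then $\sigma\ge r\epsilon^2/(3k)$, and so $n\sigma\ge c\Lambda$. A symbol with $q_i\le2p_i$ contributes to $\tau$ at most 9 times its contribution to $\tau_0$. Any other symbol has $d_i\ge(p_i+q_i)/3$ and contributes at most 15 times its contribution to $\sigma$. Thus $\tau\le9\tau_0+15\sigma$, and Lemma 2 yields

$$\frac{n\sigma^2}\tau\ge c\min\Big\{n\sigma,\ \frac{n\sigma^2M'}r,\ \frac{nr\sigma^2}L\Big\}\ge c\min\Big\{\Lambda,\ \frac{nrM'\epsilon^4}{k^2},\ \frac{\Lambda^2}L\Big\}.$$

The right side is at least $c\Lambda$, because $M'\ge\frac12\min\{k,Tn+m\}$ and $\Lambda\ge L$. ∎

## Appendix C. Proof of Theorem 4

Constants in this appendix may depend on $\alpha$. The phrase *with high probability* means that the failure probability is at most $\delta/20$. We use it fewer than twenty times.

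As before, extend the sequences to infinite ones. Stopping in Step 1 is correct if $S=\emptyset$. Otherwise $n\ge C_2L$, and by (2) the rule does not stop there with high probability. If it does not stop, each sum (7) has at most $J$ terms.

*Decomposition.* Put $\nu=n/4$ and $u=\mathbf 1_S-(s/T)\mathbf 1$. If $S=\emptyset$, take $Q=P$. The totals $N_i$ are independent Poisson variables with means $\lambda_i=\nu(sq_i+(T-s)p_i)$, and we discard symbols with $\lambda_i=0$. Given the totals, the sequence indices of the occurrences of $i$ are i.i.d. with law

$$\pi_i=\mathbf 1/T+\beta_iu,\qquad\beta_i=\nu(q_i-p_i)/\lambda_i.$$

The entries of $\pi_i$ and the number $|\beta_i|$ are at most $1/(\alpha T)$. If $S\ne\emptyset$, then $\alpha\le|u_j|\le1$ for all $j$, and $\|u\|^2\ge\alpha T/2$.

Write $y_i=c_i\beta_iu+\sqrt{c_i}\,v_i$ and $y_i'=c_i\beta_iu+\sqrt{c_i}\,v_i'$. Given the totals, all the vectors $v_i$ and $v_i'$ are independent and centered. With $\Sigma=T\sum_ic_i\beta_i^2$,

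$$A=\frac\Sigma Tuu^\top+u\Big(\sum_i\sqrt{c_i}\beta_iv_i'\Big)^{\!\top}+\Big(\sum_i\sqrt{c_i}\beta_iv_i\Big)u^\top+\sum_iv_iv_i'^\top.\tag{10}$$

*The signal.* Suppose that $S\ne\emptyset$. For $0\le\theta\le1$,

$$\mathbb Ee^{-\theta c_i}\le\exp\big(-c\theta\lambda_i^2/(1+\lambda_i)\big).$$

For $\lambda_i\le2$, this follows from $\Pr(N_i\ge2)\ge c\lambda_i^2$. For larger $\lambda_i$, write $N_i$ as a sum of $\lfloor\lambda_i\rfloor$ independent Poisson variables with means in $[1,2]$, and use the superadditivity of the floor function.

Apply this bound with $\theta=(\alpha T\beta_i)^2$ for each $i$. By the Cauchy–Schwarz inequality,

$$\sum_i\frac{\beta_i^2\lambda_i^2}{1+\lambda_i}=\nu^2\sum_i\frac{(q_i-p_i)^2}{1+\lambda_i}\ge\frac{4\nu^2\epsilon^2}{k+T\nu}.$$

Markov's inequality now gives $\Sigma\ge c\Sigma_0$, where $\Sigma_0=Tn^2\epsilon^2/(k+Tn)$, except with probability $e^{-cT\Sigma_0}$. Checking the cases $Tn\ge k$ and $Tn<k$ shows that $\Sigma_0\ge\Lambda/2$ and $\Sigma_0^2\ge\Lambda J/(4T)$. So, with high probability,

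$$\Sigma\ge c\sqrt{C_2}\;\omega.\tag{11}$$

Since $\omega\ge L$, a large $C_2$ makes $\omega+\sqrt{\Sigma L}$ an arbitrarily small multiple of $\Sigma$.

*The noise.* Condition on the totals. For independent centered vectors with $\|z_a\|\le b_a$, McDiarmid's inequality gives

$$\Pr\Big(\Big\|\sum_az_a\Big\|>(1+x)\Big(\sum_ab_a^2\Big)^{1/2}\Big)\le e^{-x^2/2}.$$

It follows that the two middle terms of (10) have norm at most $C\sqrt{\Sigma L}$ with high probability. It also follows that $\mathbb Ee^{c\|v_i\|^2}\le2$. By Hoeffding's inequality, $\mathbb Ee^{c\langle v_i,u\rangle^2}\le2$ as well.

For a small constant $c'$, let $\Gamma_i=\mathbb E[e^{c'\|v_i\|^2}v_iv_i^\top]$. The preceding bounds give $\mathrm{tr}\,\Gamma_i\le C$ and $u^\top\Gamma_iu\le C$, and we have $\Gamma_i\mathbf 1=0$. The matrix $\Gamma_i$ is invariant under permutations within $S$ and within $S^c$. It therefore acts as a scalar on the sum-zero vectors supported in $S$, and as a scalar on those supported in $S^c$. Each of these spaces is trivial or has dimension at least $cT$, so each scalar is at most $C/T$. The remaining directions are $\mathbf 1$ and, if it is nonzero, $u$. Hence $\Gamma_i\preceq(C/T)I$.

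Let $H_i$ be the symmetric $2T\times2T$ matrix with off-diagonal blocks $v_iv_i'^\top$ and $v_i'v_i^\top$ and zero diagonal blocks. It is centered, and

$$\|H_i\|\le\tfrac12(\|v_i\|^2+\|v_i'\|^2),\qquad H_i^2=\mathrm{diag}\big(\|v_i'\|^2v_iv_i^\top,\ \|v_i\|^2v_i'v_i'^\top\big).$$

For $0\le\theta\le c$, the independence of $v_i$ and $v_i'$ gives

$$\mathbb Ee^{\theta H_i}\preceq I+\theta^2\,\mathbb E\big[e^{\theta\|H_i\|}H_i^2\big]\preceq e^{C\theta^2/T}I.$$

For independent symmetric matrices of order $d$, the matrix Laplace bound [16] states that

$$\Pr\Big(\lambda_{\max}\Big(\sum_iH_i\Big)\ge x\Big)\le d\,e^{-\theta x}\prod_i\big\|\mathbb Ee^{\theta H_i}\big\|.$$

Taking $\theta=\min\{c,\sqrt{LT/J}\}$ shows that $\|\sum_iv_iv_i'^\top\|\le C_1\omega$ with high probability. This fixes $C_1$ and settles the case $S=\emptyset$, in which $u=0$.

*The initial partition.* Suppose that $S\ne\emptyset$, and let $\eta>0$ be a small constant. For large $C_2$, (10) and (11) give $\|A-(\Sigma/T)uu^\top\|\le\eta\Sigma$. The rank-one term has norm at least $\alpha\Sigma/2$, so the rule does not stop in Step 3.

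A unit top right singular vector $\hat u$ then satisfies $|\langle\hat u,u\rangle|/\|u\|\ge1-4\eta/\alpha$. We may assume that the inner product is positive, since the other case only reverses all signs. Each entry of $u/\|u\|$ has modulus at least $\alpha/\sqrt T$. Hence $x$ and $\mathrm{sign}(u)$ differ in at most $8\eta T/\alpha^3$ places. For small $\eta$, this gives $\langle x,u\rangle\ge\alpha T/2$.

*The refinement.* From now on, $c_i$, $y_i$, $y_i'$, $v_i'$ and $\Sigma$ refer to the second blocks, which are independent of $x$. The bound (11) holds for them too. Condition on $x$ and on the totals. We have $\tilde Ax=\sum_if_iy_i$, where

$$f_i=\frac{\langle y_i',x\rangle}{c_i}=\beta_i\langle u,x\rangle+\frac{\langle v_i',x\rangle}{\sqrt{c_i}}\in[-2,2].$$

The variables $\langle v_i',x\rangle$ are independent, centered and sub-Gaussian with variance proxy 1. So, with high probability,

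$$B:=\sum_ic_i\beta_if_i\ge\frac{\alpha\Sigma}2-C\sqrt{\Sigma L}\ge\frac{\alpha\Sigma}4,\qquad\sum_ic_if_i^2\le2T\Sigma+C(J+L).$$

Given the $f_i$, the entry $(\tilde Ax)_j$ is a sum of independent terms bounded by 2 in modulus. Its mean is $Bu_j$, and its variance is at most $\sum_ic_if_i^2/(\alpha T)$. Bernstein's inequality and a union bound over $j$ give, with high probability,

$$\max_j\big|(\tilde Ax)_j-Bu_j\big|\le C\big(\sqrt{\Sigma L}+\omega\big)<\frac{\alpha^2\Sigma}4\le B\min_j|u_j|.$$

Thus $\tilde Ax$ has the same signs as $u$, and its smaller sign class is $S$. ∎
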